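# Optimal Rank Reduction under Simplex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank estimate of a positive semidefinite matrix of unit trace can be obtained in two stages: minimize the empirical risk, then reduce the rank. The second stages considered by Li, Rangapuram and Slawski (2016) modify the eigenvalues only. We ask what the best second stage achieves for an arbitrary design, and how much is lost by keeping the eigenvectors fixed. Let $\sigma_1\ge\sigma_2\ge\dots$ be the covariance spectrum of the measurements. We show that, for every spectrum, the worst-case rank needed to stay within $\eta$ of the first-stage squared loss is of order $\max\{1,\sup_j\sqrt j\min(1,\sigma_j/\eta)\}$. With fixed eigenvectors it is at least of order $\sum_j\min(1,\sigma_j/\eta)$.

The upper bound rests on an unbiased rounding scheme that preserves $k$ linear equations exactly and treats all others almost as a Gaussian projection would. As a second consequence, the Barvinok–Pataki and Johnson–Lindenstrauss bounds can be added. Rank $\sqrt k+O(\varepsilon^{-2}\log n)$ suffices to keep $k$ equations exactly and $n$ positive semidefinite ones within a factor $1\pm\varepsilon$. For real matrices, $\sqrt k$ becomes $\sqrt{2k}$.

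## 1 Introduction

We consider the matrix simplex $\boldsymbol\Delta^m=\{B\in\mathbb H^m: B\succeq0,\ \operatorname{tr}B=1\}$, where $\mathbb H^m$ denotes the Hermitian $m\times m$ matrices, and its subset $\boldsymbol\Delta_0^m(r)$ of matrices of rank at most $r$. The task is to replace a given $B\in\boldsymbol\Delta^m$ by an element of $\boldsymbol\Delta^m_0(r)$ with nearly the same linear measurements. Three examples follow.

- *Quantum state tomography.* Here $B$ minimizes $R_n(B)=\|\mathbf Y-\mathcal X(B)\|_2^2/n$ over $\boldsymbol\Delta^m$, where $\mathcal X(B)=(\langle X_i,B\rangle)_{i=1}^n$ for observables $X_i\in\mathbb H^m$. One wants a low-rank state with almost the same fit.
- *Semidefinite programming.* Here $B$ solves a relaxation in which some equations are hard constraints and many others tolerate a small error.
- *Dimension reduction.* Here $B$ is a multiple of the identity and the measurements are squared distances, some of which must be kept exactly.

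Li, Rangapuram and Slawski (2016) treat the first example by thresholding or re-weighting the spectrum of the empirical risk minimizer (ERM). In their regression experiments, thresholding mostly outperforms negative $\ell_2$-regularization for vectors, whereas the order is reversed for matrices. They suggest that the fixed eigenvectors may be responsible. This leads to the question studied here: *what is the best second stage over $\boldsymbol\Delta^m$, and what does it gain by moving the eigenvectors?* We answer it without restricted strong convexity or any other condition on the design.

**Related work.** There are two classical approaches to rank reduction. Barvinok (1995) and Pataki (1998) preserve $k$ equations exactly at rank about $\sqrt{2k}$, or $\sqrt k$ for complex matrices. Their argument counts dimensions and gives no control over other measurements. Gaussian projection (Johnson and Lindenstrauss, 1984; Barvinok, 2002; So, Ye and Zhang, 2008) preserves $n$ positive semidefinite measurements up to relative error $\varepsilon$ at rank $O(\varepsilon^{-2}\log n)$, but it does not respect exact constraints. We are not aware of an earlier result that provides both guarantees at the sum of the two ranks.

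For smooth convex risks, Hazan (2008) obtains excess risk $O(1/r)$ at rank $r$ by the Frank–Wolfe method. Tantipongpipat et al. (2019) develop iterative rounding for semidefinite programs from dimension counts of Barvinok–Pataki type. The distance from $B$ to $\boldsymbol\Delta_0^m(r)$ is known in the Frobenius norm (Kyrillidis et al., 2013) and in other unitarily invariant norms (Johnston and Li, 2025). A general design has no such invariance.

We borrow two ideas from the vector case. The first is to run a martingale in the null space of the constraints until it hits the boundary (Deville and Tillé, 2004; Lovett and Meka, 2015). Bansal (2019) uses it to combine iterated and randomized rounding, and our Proposition 1 is a semidefinite analog of that combination. The second is to match the leading principal components exactly and pay only for the remaining ones, as in positive quadrature (Hayakawa, Oberhauser and Lyons, 2022; Neumayer, Schäfer and Ullrich, 2026).

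**Outline and contributions of the paper.** In §2 we present the rounding scheme, bound its error, and deduce the additive rank bound. In §3 we use it as a second stage for least squares. We show that it is worst-case optimal, up to a constant factor in the rank, for every covariance spectrum. We also show that fixing the eigenvectors at least squares the order of the required rank. Proofs are given in the appendix.

**Notation.** We write $\langle F,G\rangle=\operatorname{tr}(FG)$ for Hermitian $F,G$, and $\|\cdot\|_q$ for the $\ell_q$- or Schatten $q$-norm. The orthogonal projection on a subspace $\mathcal S$ is $\Pi_{\mathcal S}$, and $\mathbf I(\cdot)$ is the indicator function. In §2 the field is either $\mathbb F=\mathbb C$, with $\nu=1$, or $\mathbb F=\mathbb R$, with $\nu=2$. In both cases $\dim\mathbb H^N\ge N^2/\nu$. In §3 the field is $\mathbb C$. The letters $c,C$ denote positive absolute constants that may change from line to line.

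## 2 Rank reduction with exact constraints

### 2.1 Approach

Let $B\in\boldsymbol\Delta^m$, and let $Q_1,\dots,Q_k\in\mathbb H^m$ be the measurements to be kept exactly. Put
$$r_0=\sqrt{\nu(k+2)},$$
which equals the Barvinok–Pataki rank up to an additive constant. For an integer $r>r_0$, we maintain a factor $F_N\in\mathbb F^{m\times N}$ and remove one column at a time.

---

**Algorithm 1**

If $r\ge m$, return $\check B=B$. Otherwise set $F_m=B^{1/2}$ and do the following for $N=m,m-1,\dots,r+1$.

1. Let $\mathcal S=\operatorname{span}\{I_N,\ F_N^HF_N,\ F_N^HQ_1F_N,\dots,F_N^HQ_kF_N\}\subseteq\mathbb H^N$.
2. Draw $v$ uniformly from the unit sphere of $\mathbb F^N$. Let $A=\Pi_{\mathcal S^\perp}(vv^H)$, and let $\theta$ be the largest eigenvalue of $A$. Accept with probability $\theta$; otherwise repeat this step.
3. Put $H=-A/\theta$, factor $I_N+H=TT^H$ with $T\in\mathbb F^{N\times(N-1)}$, and set $F_{N-1}=F_NT$.

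Return $\check B=F_rF_r^H$.

---

The scaling by $\theta$ makes $I_N+H$ positive semidefinite and singular, and the acceptance rule makes $H$ centered. Appendix A shows that $0\le\theta\le1$ and that step 2 needs at most $N/(N-r_0)$ draws on average.

The choice of direction is essential. When $k\ll N^2$, a Gaussian element of $\mathcal S^\perp$ scaled to reach the boundary has variance of order $1/N$ per coordinate, and these variances are not summable. A projected rank-one matrix retains a large eigenvalue and reaches the boundary with variance of order $1/N^2$.

### 2.2 Accuracy

For $W\in\mathbb H^m$, define
$$V_B(W)=\operatorname{tr}(\bar WB\bar WB),\qquad \bar W=W-\langle W,B\rangle I_m .$$
The average of $r$ independent matrices $gg^H$, with $g$ Gaussian of covariance $B$, estimates $\langle \bar W,B\rangle$ with variance $\nu V_B(W)/r$. This serves as our benchmark.

**Proposition 1.** *Let $s=r-r_0>0$. The output of Algorithm 1 has the following properties.*

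*(i) Almost surely, $\check B\in\boldsymbol\Delta_0^m(r)$ and $\langle Q_l,\check B\rangle=\langle Q_l,B\rangle$ for $l=1,\dots,k$. Moreover, $\mathbf E\check B=B$.*

*(ii) For every $W\succeq0$ and $0<\varepsilon\le1$,*
$$\mathbf P\big(|\langle W,\check B-B\rangle|>\varepsilon\langle W,B\rangle\big)\le C\exp(-c\,\varepsilon^2s).$$

*(iii) For every $W\in\mathbb H^m$,*
$$\mathbf E\langle W,\check B-B\rangle^2\le \exp(Cr_0/s)\,\frac{\nu V_B(W)}{r}.$$

The bounds do not involve $m$, and the algorithm does not need to know $W$. Part (ii) is the tail bound of a Gaussian projection to $s$ dimensions. The exponential factor in (iii) is bounded once $r\ge(1+\delta)r_0$ for a fixed $\delta>0$, and it tends to one when $r/r_0\to\infty$.

The factor $\nu/r$ cannot be improved, even for $k=0$. To see this, take $B=I_m/m$ and sum over an orthonormal basis of the traceless matrices. The terms $V_B(W)$ add up to $1/\nu+o(1)$ as $m\to\infty$, whereas $\|B'-B\|_2^2\ge1/r-1/m$ for all $B'\in\boldsymbol\Delta_0^m(r)$.

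### 2.3 Combining exact and approximate equations

**Proposition 2.** *Let $B\succeq0$, let $Q_1,\dots,Q_k\in\mathbb H^m$, and let $W_1,\dots,W_n\succeq0$ with $n\ge2$. For $0<\varepsilon\le1$, there is $B'\succeq0$ with*
$$\operatorname{rank}B'\le\sqrt{\nu k}+C\varepsilon^{-2}\log n$$
*such that $\langle Q_l,B'\rangle=\langle Q_l,B\rangle$ for all $l$, and $|\langle W_i,B'-B\rangle|\le\varepsilon\langle W_i,B\rangle$ for all $i$.*

*In particular, consider $n$ points in a real Euclidean space and $k$ designated pairs among them. There is a linear map into dimension at most $\sqrt{2k}+C\varepsilon^{-2}\log n$ that preserves the designated distances exactly and all other distances within a factor $1\pm\varepsilon$.*

Both terms are needed. The $k=\binom q2$ edge lengths of a regular simplex force dimension $q-1\ge\sqrt{2k}-1$, so the coefficient of the first term is exact. The second term is necessary already for $k=0$, when $n^{-0.49}\le\varepsilon\le1/2$ (Larsen and Nelson, 2017).

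## 3 Two-stage procedures for least squares

### 3.1 Excess risk

Let $B\in\boldsymbol\Delta^m$ be any first-stage estimate, for example the ERM. The normalized covariance matrix of the observables in the state $B$ is
$$\Sigma_B=\frac1n\Big(\operatorname{Re}\operatorname{tr}(B\bar X_i\bar X_j)\Big)_{i,j=1}^n,\qquad \bar X_i=X_i-\langle X_i,B\rangle I_m .$$
If $B$ and the $X_i$ are diagonal, this is the ordinary covariance under the distribution $\operatorname{diag}(B)$, divided by $n$.

Let $\sigma_1\ge\dots\ge\sigma_n\ge0$ be the eigenvalues of $\Sigma_B$, with orthonormal eigenvectors $u_1,\dots,u_n$. We call $W_j=n^{-1/2}\sum_i(u_j)_i\bar X_i$ the $j$-th *principal observable*. For $j>n$ we set $\sigma_j=0$ and $W_j=0$.

**Proposition 3.** *Run Algorithm 1 with $Q_j=W_j$ for $j\le k$, and with $r>r_0=\sqrt{k+2}$. Then, for every response vector $\mathbf Y$,*
$$\mathbf E R_n(\check B)-R_n(B)=\frac1n\mathbf E\|\mathcal X(\check B-B)\|_2^2\le\frac4r\exp\Big(\frac{Cr_0}{r-r_0}\Big)\sup_{j>k}\sqrt j\,\sigma_j .$$
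*In particular, for $r\ge2$ and $k=\lfloor r^2/2\rfloor-2$,*
$$\mathbf E R_n(\check B)-R_n(B)\le\frac Cr\sup_{j\ge r^2/4}\sqrt j\,\sigma_j. \tag{1}$$

The expectation is over the algorithm only. Taking $\mathbf Y=\mathcal X(B^*)$ shows that the same bound holds for the increase in prediction error with respect to any target $B^*$. For Pauli measurements, and more generally when $\|X_i\|_\infty\le1$, we have $\sum_j\sigma_j\le1$. Hence $\sigma_j\le1/j$, and (1) is $O(1/r^2)$.

### 3.2 The rank required in the worst case

Now let $\sigma=(\sigma_j)_{j\ge1}$ be any non-increasing, non-negative sequence. Call an instance $(m,n,\mathcal X,\mathbf Y,B)$ *admissible* if the $j$-th largest eigenvalue of $\Sigma_B$ is at most $\sigma_j$ for all $j\le n$.

For $\eta>0$, let $r_{\rm free}(\sigma,\eta)$ be the least $r$ such that every admissible instance has some $B'\in\boldsymbol\Delta_0^m(r)$ with $R_n(B')\le R_n(B)+\eta$. Define $r_{\rm fix}(\sigma,\eta)$ in the same way, with the additional requirement that $B'$ commute with $B$. This covers every second stage that changes only the eigenvalues. Either quantity may be infinite.

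**Proposition 4.** *Put*
$$\rho=\sup_{j\ge1}\sqrt j\,\min(1,\sigma_j/\eta),\qquad d=\sum_{j\ge1}\min(1,\sigma_j/\eta).$$
*For every $\sigma$ and every $\eta>0$,*
$$\tfrac14\max(1,\rho)\le r_{\rm free}(\sigma,\eta)\le C\max(1,\rho),\qquad r_{\rm fix}(\sigma,\eta)\ge \tfrac14 d .$$
*Both lower bounds hold on noiseless instances in which $B$ is an ERM. The first remains valid if the rank of $B'$ is replaced by the smaller quantity $1/\|B'\|_2^2$.*

Thus the optimal rank is the weak $\ell_2$-norm of the truncated spectrum, while fixed eigenvectors cost at least its $\ell_1$-norm. The terms of $d$ are non-increasing and at most one, so $\rho^2\le d$. Consequently,
$$r_{\rm free}(\sigma,\eta)\le C\sqrt{r_{\rm fix}(\sigma,\eta)}\qquad\text{for all }\sigma\text{ and }\eta .$$
The gap can be larger than quadratic. The table lists orders of magnitude for $\eta\le1/2$, with constants depending on $a$.

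| $\sigma_j$ | $r_{\rm free}$ | lower bound on $r_{\rm fix}$ |
|---|---|---|
| $\mathbf I(j\le q)$ | $\sqrt q$ | $q$ |
| $e^{-j}$ | $\sqrt{\log(1/\eta)}$ | $\log(1/\eta)$ |
| $j^{-a}$, $a>1$ | $\eta^{-1/(2a)}$ | $\eta^{-1/a}$ |
| $j^{-a}$, $\frac12\le a\le1$ | $\eta^{-1/(2a)}$ | $\infty$ |

### 3.3 Comparison to other reduction schemes

**Exact reduction** (Barvinok, 1995; Pataki, 1998). This guarantees rank of order $\sqrt n$. It is optimal in the first row of the table when $q=n$, but it gains nothing from a decaying spectrum.

**Gaussian projection and Frank–Wolfe** (So, Ye and Zhang, 2008; Hazan, 2008). Their guarantees for squared loss decay like $1/r$. In contrast, (1) gives $O(r^{-2a})$ for $\sigma_j=j^{-a}$ with $a\ge1/2$, and $O(e^{-cr^2})$ for $\sigma_j=e^{-j}$.

**Thresholding and weighted $\ell_1$** (Li, Rangapuram and Slawski, 2016). These are subject to the bound $d/4$, however the retained eigenvalues are selected and refitted. On the instances that prove this bound, a matrix of rank one fits the data exactly.

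**Negative $\ell_2$-regularization** (Li, Rangapuram and Slawski, 2016). This method uses $1/\|B'\|_2^2$ as a surrogate for the rank. By the last assertion of Proposition 4, the smallest surrogate value compatible with excess risk $\eta$ has the same worst-case order as the smallest rank, for every spectrum. Algorithm 1 attains that order without solving a non-convex program.

## 4 Conclusion

Two-stage estimation extends to the matrix simplex with optimal worst-case guarantees, provided the second stage may move the eigenvectors. A matrix of rank $r$ can match almost $r^2$ prescribed measurements while estimating all others about as well as a Gaussian projection.

Our results concern the fit achievable at a given rank. They do not assert recovery of the rank of a target, and the lower bounds are not statements about random Pauli designs. We also do not know whether the factor $\exp(Cr_0/s)$ in Proposition 1(iii) can be replaced by $Cr/s$. This matters only when $r/r_0\to1$, and it does not affect Propositions 2 and 4.

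## A Analysis of one step of Algorithm 1

Fix $N>r$ and $F_N$, and put $t=N-r_0>1$. Write $\mathbf E_0,\mathbf P_0$ for a uniform draw of $v$, and $\mathbf E,\mathbf P$ for the accepted draw. Let
$$A_0=vv^H-I_N/N,\qquad S=\Pi_{\mathcal S}A_0 .$$
Since $I_N\in\mathcal S$, we have $A_0=A+S$, and every element of $\mathcal S^\perp$ is traceless. Since $A$ is an orthogonal projection of $vv^H$,
$$\|A\|_2^2=v^HAv\le\theta\le\|A\|_2\le1. \tag{2}$$

*Second moments.* For $Z\in\mathbb H^N$, the fourth moments of the uniform distribution on the sphere give
$$\mathbf E_0(v^HZv)^2=\frac{(\operatorname{tr}Z)^2+\nu\|Z\|_2^2}{N(N+\nu)}. \tag{3}$$
Thus $A_0$ is centered, and its covariance operator is $\nu/(N(N+\nu))$ times the projection on the traceless matrices. Every linear operator $\mathcal M$ on $\mathbb H^N$ therefore satisfies
$$\mathbf E_0\|\mathcal MA_0\|_2^2\le\frac{\nu\|\mathcal M\|_{\rm HS}^2}{N^2},\qquad\text{and in particular}\quad \mathbf E_0\|S\|_2^2\le\frac{r_0^2}{N^2}. \tag{4}$$
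Here $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Using $\dim\mathcal S^\perp\ge(N^2-r_0^2)/\nu$ and $r_0\ge\nu$, we also obtain
$$\mathbf E_0\theta\ \ge\ \mu:=\mathbf E_0\|A\|_2^2\ \ge\ \frac{N^2-r_0^2}{N(N+\nu)}\ \ge\ \frac tN. \tag{5}$$
So step 2 terminates after at most $N/t$ draws on average, and
$$\mathbf Ef=\mathbf E_0[\theta f]/\mathbf E_0\theta. \tag{6}$$
On $\{\theta=0\}$ we have $A=0$ by (2). Ratios with denominator $\theta$ are read as zero there.

*Exponential moments.* We claim that
$$\mathbf E_0\exp\big(N|\langle Z,A\rangle|/4\big)\le3\qquad\text{whenever }\|Z\|_2\le1. \tag{7}$$
Write $\langle Z,A\rangle=v^HZ'v$ with $Z'=\Pi_{\mathcal S^\perp}Z$. The eigenvalues $z_i$ of $Z'$ satisfy $\sum z_i=0$ and $\sum z_i^2\le1$. Represent $v$ as $g/\|g\|_2$, with $g$ standard Gaussian in $\mathbb F^N$. The conditional mean of $g^HZ'g$ given $v$ is $Nv^HZ'v$. Jensen's inequality and the bound $-\log(1-x)\le x+x^2$ for $|x|\le1/2$ yield
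$$\mathbf E_0e^{\pm Nv^HZ'v/4}\le\prod_i(1\mp\nu z_i/4)^{-1/\nu}\le e^{1/8}.$$
Adding the two bounds proves (7).

**Lemma A.1.** *The event $\mathcal G=\{\theta\ge\mu/4\}$ satisfies $\mathbf P(\mathcal G^c)\le Ce^{-ct}$, and $\mathbf EH=0$. Moreover, the following hold for $Z\in\mathbb H^N$.*

*(a) If $\|Z\|_2\le2$ and $|\lambda|\le t/64$, then $\mathbf E\exp\big(\lambda\langle Z,H\rangle\mathbf I(\mathcal G)\big)\le\exp\big(C(|\lambda|+\lambda^2)/t^2\big)$.*

*(b) $\mathbf E\langle Z,H\rangle^2\le(\nu/t^2+Cr_0/t^3)\|Z\|_2^2$.*

*(c) $\mathbf E\operatorname{tr}(ZHZH)\le C\big((\operatorname{tr}Z)^2+r_0\|Z\|_2^2\big)/t^2$.*

*Proof.* We use Lévy's inequality (Vershynin, 2018, Theorem 5.1.4): an $L$-Lipschitz function $f$ on the unit sphere of $\mathbb F^N$ satisfies
$$\mathbf P_0(|f-\mathbf E_0f|>x)\le2e^{-cNx^2/L^2}.$$
The function $f=\|A\|_2$ is $2$-Lipschitz in $v$. Its variance is therefore at most $C/N$, so that $\mathbf E_0f\ge\sqrt\mu-C/\sqrt N$. If $N\mu$ exceeds a large constant, then $\mathbf E_0f\ge\frac34\sqrt\mu$, and (2) and (5) give
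$$\mathbf P_0(\mathcal G^c)\le\mathbf P_0(f<\sqrt\mu/2)\le Ce^{-cN\mu}\le Ce^{-ct}. \tag{8}$$
For smaller $N\mu$, (8) holds after enlarging $C$. By (5) and (6), $\mathbf P(\mathcal G^c)\le\mathbf P_0(\mathcal G^c)/4$. Also $\mathbf EH=-\mathbf E_0A/\mathbf E_0\theta=0$.

(a) Put $\xi=\langle Z,H\rangle$ and $\varphi(x)=e^{\lambda x}-1-\lambda x$. The expectation to be bounded equals
$$1+\lambda\mathbf E[\xi\,\mathbf I(\mathcal G)]+\mathbf E[\varphi(\xi)\mathbf I(\mathcal G)].$$
Since $\mathbf E\xi=0$, Cauchy–Schwarz together with (3), (5) and (8) gives
$$|\mathbf E[\xi\,\mathbf I(\mathcal G)]|=\frac{|\mathbf E_0[\langle Z,A\rangle\mathbf I(\mathcal G^c)]|}{\mathbf E_0\theta}\le\frac Nt\cdot\frac CN\,e^{-ct}\le\frac C{t^2}.$$
The function $\varphi$ is convex and non-negative with $\varphi(0)=0$. Hence $\theta\mapsto\theta\varphi(x/\theta)$ is non-increasing, and (6) implies
$$\mathbf E[\varphi(\xi)\mathbf I(\mathcal G)]\le\tfrac14\,\mathbf E_0\,\varphi\big(-4\langle Z,A\rangle/\mu\big).$$
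Let $U=N|\langle Z/2,A\rangle|$. By (5), the argument of $\varphi$ on the right is at most $8U/t$ in absolute value. Since $\varphi(x)\le\lambda^2x^2e^{|\lambda x|}$, the right side is at most $16\lambda^2t^{-2}\,\mathbf E_0[U^2e^{U/8}]$. By (7), this is at most $C\lambda^2/t^2$.

For (b) and (c) we may assume $\|Z\|_2=1$. Both $\langle Z,A\rangle^2$ and $|\operatorname{tr}(ZAZA)|$ are at most $\|A\|_2^2\le\theta$. By (6) and (8), the contribution of $\mathcal G^c$ to either expectation is thus at most
$$\frac Nt\,\mathbf P_0(\mathcal G^c)\le 2r_0\,Ce^{-ct}\le\frac{Cr_0}{t^3}. \tag{9}$$

(b) On $\mathcal G$ we have $1/\theta\le1+4(1-\theta)/\mu$. Since $\|A\|_2^2+\|S\|_2^2=1-1/N$, (2) gives $0\le1-\theta\le1/N+\|S\|_2$. By (4), it follows that $\{\mathbf E_0(1-\theta)^2\}^{1/2}\le2r_0/N$. By (7), $\{\mathbf E_0\langle Z,A\rangle^4\}^{1/2}\le C/N^2$. The contribution of $\mathcal G$ is therefore at most
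$$\frac Nt\,\mathbf E_0\Big[\langle Z,A\rangle^2\Big(1+\frac{4(1-\theta)}\mu\Big)\Big]\le\frac Nt\Big(\frac\nu{N^2}+\frac{4N}t\cdot\frac C{N^2}\cdot\frac{2r_0}N\Big)\le\frac\nu{t^2}+\frac{Cr_0}{t^3}.$$
Adding (9) proves (b).

(c) Consider the self-adjoint operator $\mathcal L(M)=ZMZ$ on $\mathbb H^N$. Its eigenvalues are products of pairs of eigenvalues of $Z$, so $\|\mathcal L\|_{\rm HS}\le\|Z\|_2^2=1$. We have
$$\operatorname{tr}(ZAZA)=\langle A_0,\mathcal LA_0\rangle-\big\langle S,\ \Pi_{\mathcal S}\mathcal L(A_0+A)\big\rangle .$$
The first term satisfies
$$\langle A_0,\mathcal LA_0\rangle=(v^HZv)^2-\frac2Nv^HZ^2v+\frac1{N^2}\le(v^HZv)^2+\frac1{N^2}.$$
For the second term, note that $\Pi_{\mathcal S}\mathcal L(\mathrm{Id}+\Pi_{\mathcal S^\perp})$ has Hilbert–Schmidt norm at most $2$. By Cauchy–Schwarz and (4), its absolute value has $\mathbf P_0$-mean at most $(r_0/N)(2\sqrt\nu/N)$. Together with (3), this gives
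$$\mathbf E_0\max\{\operatorname{tr}(ZAZA),0\}\le C\,\frac{(\operatorname{tr}Z)^2+r_0}{N^2}.$$
By (6), the contribution of $\mathcal G$ to $\mathbf E\operatorname{tr}(ZHZH)$ is at most $4/\mu^2\le4N^2/t^2$ times this quantity. Adding (9) proves (c). ∎

## B Proof of Proposition 1

We may assume $r<m$. Denote the objects of step $N$ by $H_N$, $T_N$, $\mathcal G_N$ and $t_N=N-r_0$. We have $t_N\ge s+1$ and
$$\sum_{N>r}t_N^{-2}\le1/s. \tag{10}$$

(i) The matrices $B_N=F_NF_N^H\succeq0$ satisfy $B_{N-1}-B_N=F_NH_NF_N^H$. Since $H_N\in\mathcal S^\perp$, this increment is orthogonal to $I_m$ and to every $Q_l$. By Lemma A.1, its conditional mean is zero. Finally, $F_r$ has $r$ columns.

For the remaining parts, let $Z_N=F_N^HWF_N$ and $y_N=\operatorname{tr}Z_N=\langle W,B_N\rangle$. From $Z_{N-1}=T_N^HZ_NT_N$ we obtain
$$\begin{aligned}y_{N-1}&=y_N+\langle Z_N,H_N\rangle,\\ \|Z_{N-1}\|_2^2&=\|Z_N\|_2^2+2\langle Z_N^2,H_N\rangle+\operatorname{tr}(Z_NH_NZ_NH_N).\end{aligned} \tag{11}$$

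(ii) If $\langle W,B\rangle=0$, then $y_r$ is non-negative with mean zero, and the claim follows. Otherwise scale $W$ so that $y_m=1$, and define
$$D_N=\langle Z_N,H_N\rangle\,\mathbf I(\mathcal G_N)\,\mathbf I\big(|y_M-1|\le\varepsilon\text{ for all }N\le M\le m\big).$$
The last indicator is determined before step $N$. When it equals one, $Z_N\succeq0$ implies $\|Z_N\|_2\le y_N\le2$. Applying Lemma A.1(a) conditionally at each step and using (10), we get
$$\mathbf E\exp\Big(\lambda\sum_ND_N\Big)\le\exp\big(C(|\lambda|+\lambda^2)/s\big),\qquad|\lambda|\le s/64 .$$
Take $\lambda=\pm c_1\varepsilon s$ with $c_1=\min\{1/64,1/(2C)\}$. Markov's inequality gives
$$\mathbf P\Big(\Big|\sum_ND_N\Big|>\varepsilon\Big)\le2\sqrt e\,\exp(-c_1\varepsilon^2s/2).$$

Suppose that all $\mathcal G_N$ occur and that $|y_r-1|>\varepsilon$. Let $N^*$ be the largest index with $|y_{N^*}-1|>\varepsilon$. Then $\sum_ND_N=y_{N^*}-1$, so the event in the last display occurs. The probability that some $\mathcal G_N$ fails is at most $\sum_{N>r}Ce^{-ct_N}\le Ce^{-cs}$. This proves (ii).

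(iii) Since $\operatorname{tr}\check B=\operatorname{tr}B$, we may replace $W$ by $\bar W$. Put $x_N=\mathbf Ey_N^2$ and $w_N=\mathbf E\|Z_N\|_2^2$, so that $x_m=0$ and $w_m=V_B(W)$. By (11) and Lemma A.1,
$$x_{N-1}\le x_N+\Big(\frac\nu{t_N^2}+\frac{Cr_0}{t_N^3}\Big)w_N,\qquad w_{N-1}\le w_N+\frac C{t_N^2}(x_N+r_0w_N).$$
Adding these inequalities and using $r_0,t_N\ge1$, we find
$$x_{N-1}+w_{N-1}\le(1+Cr_0/t_N^2)(x_N+w_N).$$
By (10), $w_N\le e^{Cr_0/s}V_B(W)$ for all $N\ge r$. Summing the recursion for $x_N$ now yields
$$x_r\le\frac\nu s\Big(1+\frac{Cr_0}s\Big)e^{Cr_0/s}\,V_B(W).$$
The claim follows from $1/s=(1+r_0/s)/r$ and $1+x\le e^x$. ∎

## C Proof of Proposition 2

The case $B=0$ is trivial, so scale $B$ to have unit trace. Run Algorithm 1 with $r=\lceil r_0+C_1\varepsilon^{-2}\log n\rceil$. If $C_1$ is large enough, Proposition 1(ii) and a union bound show that all $n$ inequalities hold with probability at least $1/2$. The rank bound follows from $r_0\le\sqrt{\nu k}+2$.

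For points $x_1,\dots,x_n\in\mathbb R^m$, take $\mathbb F=\mathbb R$ and $B=I_m$. Use the $n^2$ matrices $(x_a-x_b)(x_a-x_b)^\top$ as the $W_i$, and those of the designated pairs as the $Q_l$. Write $B'=LL^\top$, where $L$ has $\operatorname{rank}B'$ columns. The map $x\mapsto L^\top x$ has the required properties. ∎

## D Proof of Proposition 3

Since $R_n$ is quadratic and $\mathbf E\check B=B$,
$$\mathbf ER_n(\check B)-R_n(B)=\frac1n\mathbf E\|\mathcal X(\check B-B)\|_2^2=\sum_{j>k}\mathbf E\langle W_j,\check B-B\rangle^2 .$$
The second equality uses the orthonormality of the $u_j$ and Proposition 1(i). Let $\tau=\sup_{j>k}\sqrt j\,\sigma_j$. By Proposition 1(iii), it suffices to prove
$$\sum_{j>k}V_B(W_j)\le4\tau. \tag{12}$$

Work in an eigenbasis of $B$, with eigenvalues $\phi_1\ge\dots\ge\phi_m$, and put $\phi_{m+1}=0$. Define Hermitian matrices $G_j$ by
$$(G_j)_{ab}=\sqrt{(\phi_a+\phi_b)/2}\;(W_j)_{ab}.$$
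Then $\langle G_j,G_l\rangle=\operatorname{Re}\operatorname{tr}(BW_jW_l)=\sigma_j\mathbf I(j=l)$.

Let $P_M$ be the orthogonal projection of $\mathbb H^m$ on the matrices supported in the leading $M\times M$ block. It has rank $M^2$. As $\langle W_j,B\rangle=0$, we have
$$V_B(W_j)=\sum_{a,b}\phi_a\phi_b|(W_j)_{ab}|^2\le2\sum_{a,b}\min(\phi_a,\phi_b)|(G_j)_{ab}|^2=2\sum_{M=1}^m(\phi_M-\phi_{M+1})\|P_MG_j\|_2^2 .$$
Since the $G_j$ are orthogonal, we can write $\|P_MG_j\|_2^2=\sigma_jp_j$ with $0\le p_j\le1$ and $\sum_jp_j\le M^2$. Consequently,
$$\sum_{j>k}\|P_MG_j\|_2^2\le\tau\sum_j\frac{p_j}{\sqrt j}\le\tau\sum_{j=1}^{M^2}\frac1{\sqrt j}\le2M\tau .$$
Now (12) follows from $\sum_MM(\phi_M-\phi_{M+1})=\operatorname{tr}B=1$.

For $r\ge2$ and $k=\lfloor r^2/2\rfloor-2$, we have $r_0\le r/\sqrt2$ and $k+1\ge r^2/4$. This gives (1). ∎

## E Proof of Proposition 4

*Upper bound on $r_{\rm free}$.* Assume $\rho<\infty$, and take an integer $r\ge2$ with $r>2\rho$. For $j\ge r^2/4$ we have $\sqrt j>\rho$. The definition of $\rho$ then forces $\sigma_j<\eta$, and hence $\sqrt j\,\sigma_j\le\eta\rho$. By (1), the expected excess risk on any admissible instance is at most $C\eta\rho/r$. If also $r\ge C\rho$, some realization of $\check B$ has excess risk at most $\eta$.

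*Lower bound on $r_{\rm free}$.* We always have $\operatorname{rank}B'\ge1/\|B'\|_2^2\ge1$. It therefore suffices to treat indices $j\ge4$ with $\sigma_j>0$.

Let $m=\lfloor\sqrt j\rfloor$ and $n=m^2-1$, and let $E_1,\dots,E_n$ be an orthonormal basis of the traceless matrices in $\mathbb H^m$. Set
$$B=I_m/m,\qquad X_i=\sqrt{nm\sigma_j}\,E_i,\qquad\mathbf Y=\mathcal X(B).$$
Then $\Sigma_B=\sigma_jI_n$. Since $n\le j$, the instance is admissible. Moreover, $R_n(B)=0$, and every $B'\in\boldsymbol\Delta^m$ satisfies
$$R_n(B')=m\sigma_j\|B'-B\|_2^2=\sigma_j\big(m\|B'\|_2^2-1\big).$$
Thus $R_n(B')\le\eta$ implies
$$\frac1{\|B'\|_2^2}\ge\frac{m\sigma_j}{\sigma_j+\eta}\ge\frac14\sqrt j\,\min(1,\sigma_j/\eta).$$
Taking the supremum over $j$ proves the bound.

*Lower bound on $r_{\rm fix}$.* Let $r$ be a positive integer with $r<d/4$. Choose $n$ and numbers $\omega_1>\dots>\omega_n>0$ such that $\omega_j\le\min(1,\sigma_j/\eta)$ and $D:=\sum_j\omega_j>4r$. Let $m=n$ and $\phi=\omega/D$, and let $e_1,\dots,e_n$ be the canonical basis. Set
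$$B=\operatorname{diag}(\phi),\qquad X_j=\sqrt{n\eta D}\,e_je_j^\top,\qquad\mathbf Y=\mathcal X(B).$$
Then $\Sigma_B=\eta D(\operatorname{diag}(\phi)-\phi\phi^\top)\preceq\eta\operatorname{diag}(\omega)$, so the instance is admissible.

The eigenvalues of $B$ are distinct. Hence any $B'\in\boldsymbol\Delta_0^m(r)$ commuting with $B$ equals $\operatorname{diag}(\phi')$, where $\phi'$ is supported on a set $J$ with $|J|\le r$. Since $\phi_j\le1/D$, we have $\sum_{j\in J}(\phi_j'-\phi_j)\ge1-r/D>3/4$. By Cauchy–Schwarz,
$$R_n(B')-R_n(B)=\eta D\|\phi'-\phi\|_2^2>\frac{9\eta D}{16r}>\eta .$$
Thus $r_{\rm fix}>r$, which proves the bound. On the same instance, the rank-one matrix $\psi\psi^\top$ with $\psi_j=\sqrt{\phi_j}$ has risk zero, as stated in §3.3. ∎
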